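# Maximum Hands-Off Control of Integrator Chains: A Square-Root Law for the Sparsity Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much sparsity is gained when the horizon of a maximum hands-off control is lengthened from the minimum time $T^*$ to $T^*/r$, where $0<r<1$. The known guarantee is a sparsity rate of at most $r$. For a set-point change of a chain of $n\ge2$ integrators, we show that the optimal rate is exactly $1-\sqrt{1-r^n}$, and we give the control in closed form. This law is a case of a formula in three Schur parameters of the initial state. For the integrator chain, the formula is a lower bound at every initial state with $T>T^*$, and it is exact whenever the optimal control changes sign $n-1$ times. Some restriction is unavoidable: for $n\ge8$ there is an open set of states on which the optimal rate cannot be expressed by radicals. We also prove the law, in the limit of small set-point changes, for every controllable single-input linear plant of order $n\ge2$ and for nonlinear plants in controller form. Finally, we solve set-point changes of any size for plants with poles $0,-\sigma,\dots,-(n-1)\sigma$.

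## I. Introduction

Many control tasks consist in moving a plant from one rest position to another with a bounded actuator. The fastest such motion keeps the actuator saturated throughout. If more time is allowed, the actuator can be switched off for part of the motion, and a designer needs to know how much idle time a given delay buys.

*Maximum hands-off control*, introduced by Nagahara, Quevedo and Nešić [1], minimizes the *sparsity rate*, that is, the fraction of the horizon on which the control is nonzero. Their self-triggered scheme secures a prescribed rate $r$ by choosing a horizon of at least $T^*/r$, where $T^*$ is the minimum time. The reason is that the minimum-time control, followed by zero, already has rate $r$ on that horizon. This argument ignores the fact that a slower motion needs less effort. We therefore ask: *what is the optimal sparsity rate at the horizon $T^*/r$?*

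The qualitative theory of the problem is well developed; see the survey [2]. Its relation to $L^1$-optimal (minimum fuel) control is studied in [1], [3], [4], and the structure of $L^1$-optimal controls in [5], [6]. Explicit solutions are much scarcer. The double integrator is classical [7]. Sarkar, Patil and Kar [8] review analytical time-fuel solutions, which reach the triple integrator. For general order, they list the candidate switching sequences and solve a nonlinear program for each. In contrast, the *minimum-time* problem for an integrator chain is solved in every order, for set-point changes [9] and for general states [10], the latter through the Markov moment problem [11]. We are not aware of a corresponding formula for hands-off or minimum fuel control.

In the present paper, we prove that a set-point change of the chain $y^{(n)}=u$, $n\ge2$, has the optimal sparsity rate
$$
1-\sqrt{1-r^n}. \tag{1}
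$$
Thus the rate behaves like $r^n/2$ for long horizons. For example, a fourth-order chain reaches the rate $0.1$ at about $1.51\,T^*$, whereas the bound of [1] asks for $10\,T^*$.

We derive (1) from a result on general initial states of the chain. To each state and horizon $T>T^*$ we attach numbers $\gamma_1,\dots,\gamma_n\in(-1,1)$, computed by the Schur algorithm, and we put $\gamma_0=0$. The fraction of time for which an admissible control vanishes is then at most
$$
\min_{\epsilon=\pm1}\sqrt{(1+\epsilon\gamma_{n-2})(1-\gamma_{n-1}^2)(1-\epsilon\gamma_n)}.
$$
The bound is attained, by an explicit control, on an open set of states that contains all nonzero rest states with $T>T^*$. No expression by radicals covers all states when $n\ge8$. For other controllable single-input linear plants, (1) holds in the limit of small set-point changes.

Two ideas are borrowed. The first is the exponential transform of the Markov moment problem [11]. The second comes from the theory of Jacobi matrices, where the measure of the absolutely continuous spectrum is bounded in terms of the off-diagonal entries [12], [13]. In particular, Kutsenko [14] bounds the spectrum of a periodic matrix by a single entry, by enclosing its bands between two sets of eigenvalues and taking a trace. In our setting, the set where the control vanishes plays the role of the spectrum. These spectral results guide the proofs but are not used in them.

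The paper proceeds as follows. Section II recalls the Schur algorithm, and Section III states the problem. Section IV contains the main results: the lower bound, the closed-form control, the law (1), and the obstruction for $n\ge8$. Section V treats other plants. Section VI gives examples, and Section VII concludes.

## II. Mathematical Preliminaries

For a measurable function $u$ on $[0,T]$, let $\|u\|_1=\int_0^T|u|\,dt$, and let $\|u\|_0$ be the Lebesgue measure of $\{t:u(t)\ne0\}$. The sparsity rate is $R_T(u)\triangleq\|u\|_0/T$. Controls that agree almost everywhere (a.e.) are identified. In [1] the closure of the above set is measured. This does not affect our bounds and formulas, since the controls that we construct are supported on finitely many intervals.

The Chebyshev polynomials are defined by
$$
C_k(\cos\theta)=\cos k\theta,\qquad U_{k-1}(\cos\theta)\sin\theta=\sin k\theta ,
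$$
so that $U_{-1}=0$. For a real polynomial $\Phi$ of degree $k$, we write $\Phi^*(z)\triangleq z^k\Phi(1/z)$.

Let $\mathbb D$ be the open unit disc, and let $\mathbb D_+$ be its upper half. By a *Schur function* we mean an analytic map $f:\mathbb D\to\overline{\mathbb D}$ with real Taylor coefficients. Its *Schur parameters* $\gamma_1,\gamma_2,\dots$ are given by
$$
f_1=f,\qquad \gamma_k=f_k(0),\qquad zf_{k+1}=\frac{f_k-\gamma_k}{1-\gamma_kf_k}. \tag{2}
$$
The algorithm stops if $|\gamma_k|=1$. We use the following standard facts [15, Sec. 1.3].

1. Every $f_k$ is a Schur function. The parameters $\gamma_1,\dots,\gamma_k$ and the first $k$ Taylor coefficients of $f$ are rational functions of each other.
2. The algorithm stops at $\gamma_k$ if and only if $f$ is a Blaschke product of degree $k-1$. In that case $\gamma_k=f(1)$.
3. The argument of a real Blaschke product of degree $k\ge1$ increases strictly, by $k\pi$, along the upper half of the unit circle.

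Boundary values are always nontangential limits.

## III. Maximum Hands-Off Control Problem

Until Section V, the plant is the integrator chain
$$
y^{(n)}(t)=u(t),\qquad \boldsymbol x=[y,\dot y,\dots,y^{(n-1)}]^\top,\qquad n\ge2 .
$$
A control on $[0,T]$ is *admissible* if $|u|\le1$ and it drives $\boldsymbol x(0)=\boldsymbol\xi=[\xi_1,\dots,\xi_n]^\top$ to $\boldsymbol x(T)=\boldsymbol 0$. Let $T^*(\boldsymbol\xi)$ be the infimum of the horizons for which an admissible control exists. As in [1], the standing assumption is
$$
T>T^*(\boldsymbol\xi).
$$
It implies that some admissible control vanishes on a final interval. We call such a control *padded*.

**Problem 1 (Optimal sparsity rate).** Find the infimum $R^*(\boldsymbol\xi,T)$ of $R_T(u)$ over the admissible controls, and find the controls that attain it (the maximum hands-off controls).

A *set-point change* is the case $\boldsymbol\xi=\boldsymbol\xi_h\triangleq[h,0,\dots,0]^\top$ with $h\ne0$.

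By Taylor's formula, $\boldsymbol x(T)=\boldsymbol 0$ is equivalent to
$$
\int_0^Tt^ju(t)\,dt=(-1)^{j+1}j!\,\xi_{n-j},\qquad j=0,\dots,n-1. \tag{3}
$$
We normalize time by $s=1-2t/T\in[-1,1]$, put $v(s)=-u(t)$, and define
$$
m_k\triangleq\frac12\int_{-1}^1v(s)U_{k-1}(s)\,ds=\frac12\int_0^\pi v(\cos\theta)\sin k\theta\,d\theta .
$$
Since $U_{k-1}(1-2\tau)=\sum_j\binom{k+j}{2j+1}(-4\tau)^j$, condition (3) becomes
$$
m_k=\sum_{j=0}^{k-1}4^j\,j!\binom{k+j}{2j+1}\frac{\xi_{n-j}}{T^{j+1}},\qquad k=1,\dots,n. \tag{4}
$$
We also call $v$ admissible when $u$ is.

## IV. Solution to the Problem

### A. Review of $L^1$-Optimal Control

The following facts are known [1], [3]–[5]. We include a short proof because the integrator chain need not be normal in the sense of [1]. For a function $p$, consider the condition
$$
u(t)\in\arg\max_{|w|\le1}\{p(t)w-|w|\}\quad\text{a.e.} \tag{5}
$$
It forces $u=\operatorname{sgn}p$ where $|p|>1$, and $u=0$ where $|p|<1$.

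**Lemma 2.**

1. Maximum hands-off controls exist and are $L^1$-optimal. In particular, $TR^*(\boldsymbol\xi,T)$ is the minimum of $\|u\|_1$ over the admissible controls.
2. There is a polynomial $p$ of degree at most $n-1$ such that every $L^1$-optimal control satisfies (5).
3. If an admissible control satisfies (5) for a nonconstant polynomial $p$ of degree at most $n-1$, then it is the unique $L^1$-optimal control and the unique maximum hands-off control.

*Proof.* An $L^1$-optimal control $u$ exists by weak compactness. On each of the sets $\{u>0\}$ and $\{u<0\}$, Lyapunov's convexity theorem lets us replace $|u|$ by an indicator function with the same integrals against $1,t,\dots,t^{n-1}$. This gives an admissible control whose $L^0$ norm equals $\|u\|_1$. Since $\|u'\|_0\ge\|u'\|_1$ for every admissible $u'$, the first statement follows.

The optimal $L^1$ cost is a convex function of the moments in (3). The prescribed moments lie in the interior of its domain, because we can add small polynomials to a padded control on its idle interval. A subgradient at this point gives a polynomial $p$ such that every optimal $u$ maximizes $\int(pu-|u|)\,dt$ among all $|u|\le1$. This is (5).

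Finally, $\int pu\,dt$ has the same value for all admissible controls. Hence (5) implies $\|u'\|_1\ge\|u\|_1$ for admissible $u'$, with equality only if $u'$ satisfies (5). If $p$ is nonconstant, then $|p|\ne1$ a.e. So (5) determines $u$, and $\|u\|_0=\|u\|_1$. ∎

### B. Schur Parameters of the Initial State

For measurable $v:[-1,1]\to[-1,1]$, define $L_v$ and $f$ on $\mathbb D$ by
$$
L_v(z)\triangleq\sum_{k\ge1}m_kz^k=\frac12\int_{-1}^1\frac{z\,v(s)\,ds}{1-2sz+z^2},\qquad zf(z)\triangleq\tanh L_v(z). \tag{6}
$$

**Lemma 3.**

1. The function $f$ is a Schur function. For almost all $\theta\in(0,\pi)$ with $v(\cos\theta)=0$, the boundary value of $zf$ at $e^{i\theta}$ lies in $(-1,1)$.
2. The map $v\mapsto f$ is a bijection from the $\pm1$-valued functions with exactly $n-1$ switches onto the real Blaschke products of degree $n-1$. Its inverse is $v(\cos\theta)=\operatorname{sgn}\operatorname{Im}[e^{i\theta}f(e^{i\theta})]$, and $v=f(1)$ near $s=1$.

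*Proof.* The function $\operatorname{Im}L_v$ is the Poisson integral of the odd extension of $\frac\pi4v(\cos\theta)$. So $L_v$ takes values in the strip $|\operatorname{Im}w|<\pi/4$, which $\tanh$ maps conformally onto $\mathbb D$. By Schwarz's lemma, $f$ is a Schur function. Since $L_v\in H^2$, its boundary values are finite a.e., and they are real where $v=0$. This proves the first statement.

Let $v$ switch at $s_1>\dots>s_{n-1}$ and equal $\epsilon=\pm1$ near $s=1$. Integration in (6) gives
$$
e^{2\epsilon L_v(z)}=\frac{(1+z)^{(-1)^{n-1}}}{1-z}\prod_{j=1}^{n-1}(1-2s_jz+z^2)^{(-1)^{j-1}} .
$$
This is a rational function of degree $n$, and hence so is $zf$. On the circle, $\operatorname{Im}L_v=\pm\pi/4$ gives $|zf|=1$. Thus $f$ is a Blaschke product of degree $n-1$, and $f(1)=\epsilon$.

Conversely, let $f$ be such a product. Then $\operatorname{artanh}(zf)$ vanishes at $0$, and its imaginary part is bounded, with boundary values $\frac\pi4\operatorname{sgn}\operatorname{Im}(zf)$. It therefore equals $L_v$ for the stated $v$. This $v$ has $n-1$ switches by fact 3 of Section II. ∎

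The first $n$ Taylor coefficients of $f$ depend only on $m_1,\dots,m_n$. By (4), they are the same for all admissible controls.

**Definition 4 (Schur parameters of a state).** The numbers $\gamma_1,\dots,\gamma_n$ are the first $n$ parameters that (2) produces from the series $z^{-1}\tanh(m_1z+\dots+m_nz^n)$, with $m_k$ given by (4). We set $\gamma_0\triangleq0$.

We have $|\gamma_k|<1$ for $k\le n$. Indeed, by Lemma 3, the Schur function of a padded control is not a Blaschke product. For $\epsilon=\pm1$, we can therefore define the positive numbers
$$
d_\epsilon\triangleq\sqrt{\frac{(1-\gamma_{n-1}^2)(1-\epsilon\gamma_n)}{1+\epsilon\gamma_{n-2}}},\qquad \Delta_\epsilon\triangleq(1+\epsilon\gamma_{n-2})\,d_\epsilon .
$$

### C. A Lower Bound for Every Initial State

**Theorem 5.** For every $\boldsymbol\xi$ and every $T>T^*(\boldsymbol\xi)$,
$$
R^*(\boldsymbol\xi,T)\ge1-\min\{\Delta_{1},\Delta_{-1}\}.
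$$

*Proof.* Let $u$ be admissible, and let $E=\{\theta\in(0,\pi):v(\cos\theta)=0\}$. Then
$$
1-R_T(u)=\frac12\int_E\sin\theta\,d\theta .
$$
Replacing $v$ by $-v$ changes the sign of every $\gamma_k$. It is thus enough to bound this quantity by $\Delta_{-1}$.

*Step 1: two functions that are conjugate on $E$.* Define
$$
G_0=zf_1,\qquad G_k=\frac{zG_{k-1}-\gamma_k}{1-\gamma_kzG_{k-1}},\qquad k=1,\dots,n-2 .
$$
These are Schur functions with $G_k(0)=-\gamma_k$. We claim that, at $z=e^{i\theta}$ for almost all $\theta\in E$,
$$
zG_k=\overline{f_{k+1}},\qquad |f_{k+1}|<1 .
$$
For $k=0$, this holds because $zf_1\in(-1,1)$ by Lemma 3. If it holds for $k-1$, then (2) gives $G_k=\overline{zf_{k+1}}$ and $|f_{k+1}|<1$, which is the claim for $k$.

Put $F=f_{n-1}$ and $G=zG_{n-2}$. Then $G=\overline F$ a.e. on $E$, and
$$
F=\gamma_{n-1}+(1-\gamma_{n-1}^2)\gamma_nz+O(z^2),\qquad G=-\gamma_{n-2}z+O(z^2).
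$$

*Step 2: passage to the upper half-plane.* Let
$$
P=\frac{1+z}{1-z}\cdot\frac{1+F}{1-F},\qquad Q=\frac{1+z}{1-z}\cdot\frac{1+G}{1-G},\qquad \kappa=\frac{1+\gamma_{n-1}}{1-\gamma_{n-1}} .
$$
Then
$$
P(0)=\kappa,\quad P'(0)=2\kappa(1+\gamma_n),\qquad Q(0)=1,\quad Q'(0)=2(1-\gamma_{n-2}).
$$
The function $(1+F)/(1-F)$ has positive real part and real coefficients. By the Herglotz representation, it equals $\int(1-z^2)(1-2sz+z^2)^{-1}d\mu(s)$ for a positive measure $\mu$ on $[-1,1]$. Hence
$$
P(z)=\int\Big(1+\frac{2(1+s)}{z+z^{-1}-2s}\Big)d\mu(s).
$$
Since $P$ is nonconstant and $\operatorname{Im}(z+z^{-1})<0$ on $\mathbb D_+$, we get $\operatorname{Im}P>0$ on $\mathbb D_+$. The same holds for $Q$.

On the circle, $(1+z)/(1-z)=i\cot(\theta/2)$. So $\operatorname{Im}P>0$ and $Q=-\overline P$ a.e. on $E$. Now put
$$
X=\frac{P-\kappa}{P+1},\qquad Y=\frac{Q-1}{Q+\kappa}.
$$
Both functions map $\mathbb D_+$ into the upper half-plane and vanish at $0$. Almost everywhere on $E$, we have $\operatorname{Im}X>0$ and $Y=1/\overline X$. The derivatives $X'(0)$ and $Y'(0)$ are positive, and
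$$
X'(0)Y'(0)=\frac{P'(0)Q'(0)}{(1+\kappa)^2}=(1-\gamma_{n-2})(1-\gamma_{n-1}^2)(1+\gamma_n)=\Delta_{-1}^2 .
$$

*Step 3: comparison with harmonic measure.* For $\operatorname{Im}w>0$, let
$$
\omega(w)=\arg\frac{1+w}{1-w}\in(0,\pi).
$$
This function is harmonic, satisfies $\omega(w)+\omega(1/\overline w)=\pi$, and equals $2\operatorname{Im}w+O(|w|^3)$ near $0$. For $\lambda>0$, the function $H=\omega(\lambda X)+\omega(Y/\lambda)$ is therefore bounded, positive and harmonic on $\mathbb D_+$, with boundary value $\pi$ a.e. on $E$.

A bounded harmonic function on $\mathbb D_+$ is the integral of its boundary values against harmonic measure. Hence $H$ dominates $\pi$ times the harmonic measure of $E$, that is,
$$
H(z)\ge2\sum_{k\ge1}\operatorname{Im}(z^k)\int_E\sin k\theta\,d\theta .
$$
Put $z=i\eta$, divide by $2\eta$, and let $\eta\downarrow0$. We obtain
$$
\int_E\sin\theta\,d\theta\le\lambda X'(0)+\lambda^{-1}Y'(0).
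$$
The minimum of the right-hand side over $\lambda$ is $2\Delta_{-1}$. ∎

### D. The Control in Closed Form

We shall obtain the optimal control as the average of two bang-bang controls. Fix $\epsilon=\pm1$ and $\alpha\in(-1,1)$. Start from $\Phi=z+\alpha$, and apply
$$
\Phi\mapsto z\Phi+\epsilon\gamma_k\Phi^*\qquad\text{for }k=n-2,n-3,\dots,1 .
$$
Call the resulting monic polynomial $\Phi_\alpha$; its degree is $n-1$. Define a polynomial $W_\alpha$ and a function $v_\alpha$ by
$$
W_\alpha(\cos\theta)\sin\theta=\operatorname{Im}\big[e^{-i(n-2)\theta}\Phi_\alpha(e^{i\theta})^2\big],\qquad v_\alpha=\epsilon\operatorname{sgn}W_\alpha .
$$

**Lemma 6.**

1. The functions $v_\alpha$, $|\alpha|<1$, are exactly the $\pm1$-valued functions that have $n-1$ switches, equal $\epsilon$ near $s=1$, and satisfy (4) for $k\le n-2$.
2. The sum of the switching times of $v_\alpha$, in the variable $t$, is $\frac T2(1+\epsilon\gamma_{n-2})\alpha$ plus a constant independent of $\alpha$.
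3. For $\alpha_-\le\alpha_+$, the average $\frac12(v_{\alpha_-}+v_{\alpha_+})$ is admissible if and only if $\alpha_\pm=\epsilon\gamma_{n-1}\pm d_\epsilon$.

*Proof.* Running (2) backwards shows that $f=\epsilon\Phi_\alpha/\Phi_\alpha^*$ is the Blaschke product with Schur parameters
$$
(\gamma_1,\dots,\gamma_{n-2},\ \epsilon\alpha,\ \epsilon). \tag{7}
$$
On the circle, $\overline{\Phi_\alpha^*}=z^{1-n}\Phi_\alpha$. Hence $\operatorname{Im}(zf)$ has the sign of $\epsilon W_\alpha(\cos\theta)$ for $0<\theta<\pi$. The first statement now follows from Lemma 3 and facts 1 and 2 of Section II.

Write $\Phi_\alpha=z^{n-1}+\nu z^{n-2}+\cdots$. Then $W_\alpha=U_{n-1}+2\nu U_{n-2}+\cdots$, where the omitted terms have lower degree. So the zeros of $W_\alpha$, which are the $n-1$ switching points, have sum $-\nu$. A step of the recursion adds $\epsilon\gamma_k\Phi(0)$ to the second coefficient and replaces the constant term by $\epsilon\gamma_k$. Only the contribution of the first step depends on $\alpha$. Thus $\nu=(1+\epsilon\gamma_{n-2})\alpha+\text{const}$, and $t=T(1-s)/2$ gives the second statement.

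For the third statement, consider any $v$ whose first $n$ Schur parameters are $(\gamma_1,\dots,\gamma_{n-2},\beta,\beta')$. Put
$$
w=zf_{n-1}=\beta z+(1-\beta^2)\beta'z^2+O(z^3).
$$
By (2),
$$
zf=\frac{M_{11}w+M_{12}}{M_{21}w+M_{22}},\qquad
M=\begin{bmatrix}z&\gamma_1z\\ \gamma_1&1\end{bmatrix}\cdots\begin{bmatrix}z&\gamma_{n-2}z\\ \gamma_{n-2}&1\end{bmatrix},
$$
where $M=I$ if $n=2$. We have $\det M=c_0z^{n-2}$ with $c_0>0$. At $z=0$, we have $M_{12}=0$, $M_{21}=\gamma_{n-2}$ and $M_{22}=1$. Therefore
$$
zf-\frac{M_{12}}{M_{22}}=\frac{c_0z^{n-2}w}{M_{22}(M_{21}w+M_{22})}=\frac{c_0z^{n-2}}{M_{22}^2}\,(w-\gamma_{n-2}w^2)+O(z^{n+1}).
$$
Both terms on the left are $O(z)$, and their difference is $O(z^{n-1})$. Applying $\operatorname{artanh}$ to each of them thus changes the difference only by $O(z^{n+1})$. Comparing coefficients in (6), we find
$$
m_{n-1}=c_1+c_0\beta,\qquad m_n=c_2+c_3\beta+c_0\big[(1-\beta^2)\beta'-\gamma_{n-2}\beta^2\big], \tag{8}
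$$
where $c_0,\dots,c_3$ depend only on $\gamma_1,\dots,\gamma_{n-2}$.

The prescribed moments correspond to $(\beta,\beta')=(\gamma_{n-1},\gamma_n)$. By (7), those of $v_{\alpha_\pm}$ correspond to $(\epsilon\alpha_\pm,\epsilon)$. Write $\alpha_\pm=\alpha_0\pm\delta$. By (8), the average has the prescribed $m_{n-1}$ if and only if $\alpha_0=\epsilon\gamma_{n-1}$. In that case, it has the prescribed $m_n$ if and only if
$$
(\epsilon+\gamma_{n-2})\delta^2=(1-\gamma_{n-1}^2)(\epsilon-\gamma_n),
$$
that is, $\delta=d_\epsilon$. ∎

When $|\gamma_{n-1}|+d_\epsilon<1$, we write $W_\pm$ for $W_\alpha$ with $\alpha=\epsilon\gamma_{n-1}\pm d_\epsilon$. Let $a_1<\dots<a_{n-1}$ be the zeros of $W_-(1-2t/T)$, and let $b_1<\dots<b_{n-1}$ be those of $W_+(1-2t/T)$. All of them lie in $(0,T)$.

We say that a control *changes sign $n-1$ times* if it has alternating signs on $n$ successive sets of positive measure. By (5), an optimal control cannot change sign more often.

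**Theorem 7.** Let $T>T^*(\boldsymbol\xi)$. The following are equivalent.

- (a) Some maximum hands-off control changes sign $n-1$ times.
- (b) For some $\epsilon=\pm1$, we have $|\gamma_{n-1}|+d_\epsilon<1$ and $a_1<b_1<a_2<b_2<\dots<a_{n-1}<b_{n-1}$.

In this case, the maximum hands-off control is unique and is given by
$$
u(t)=-\frac\epsilon2\big[\operatorname{sgn}W_+(s)+\operatorname{sgn}W_-(s)\big],\qquad s=1-\frac{2t}T. \tag{9}
$$
It consists of $n$ alternating pulses, separated by the idle intervals $(a_j,b_j)$, and
$$
R^*(\boldsymbol\xi,T)=1-\sqrt{(1+\epsilon\gamma_{n-2})(1-\gamma_{n-1}^2)(1-\epsilon\gamma_n)}. \tag{10}
$$

*Proof.* Assume (b). The control (9) is admissible by Lemma 6.3. By the ordering of the zeros, it has $n$ alternating pulses and vanishes exactly on the intervals $(a_j,b_j)$. By Lemma 6.2,
$$
\sum_j(b_j-a_j)=T(1+\epsilon\gamma_{n-2})d_\epsilon=T\Delta_\epsilon .
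$$
So (9) attains the bound of Theorem 5. This proves (a) and (10). Since the control takes both signs, the polynomial of Lemma 2.2 is nonconstant, and Lemma 2.3 gives uniqueness.

Assume (a), and let $p$ be the polynomial of Lemma 2.2. It is nonconstant, and it takes values above $1$ and below $-1$ alternately at $n$ points of $(0,T)$. Hence $\deg p=n-1$. For every $\eta\in[-1,1]$, the polynomial $p-\eta$ has one simple zero between any two consecutive such points, and no other zero. It follows that $\{|p|\le1\}$ consists of $n-1$ disjoint intervals $[a_j',b_j']\subset(0,T)$. On these intervals, $p$ runs monotonically through $[-1,1]$, in alternating directions.

Let $\epsilon$ be the value of $v$ on the first pulse. Let $v_-$ and $v_+$ be the $\pm1$-valued functions that start with $\epsilon$ and switch at the times $a_j'$ and $b_j'$, respectively. Then $v=\frac12(v_-+v_+)$. Moreover, as a function of $t$, the difference $v_+-v_-$ is a constant multiple of $\operatorname{sgn}(p')\,\mathbf 1_{\{|p|<1\}}$. For a polynomial $g$ of degree at most $n-3$, a change of variables gives
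$$
\int_{\{|p|<1\}}g\,\operatorname{sgn}(p')\,dt=\int_{-1}^1\sum_{t:\,p(t)=\eta}\frac{g(t)}{p'(t)}\,d\eta=0 .
$$
The last equality holds because the inner sum is the sum of all residues of $g/(p-\eta)$, and this function is $O(t^{-2})$ at infinity.

Thus $v_-$, $v_+$ and $v$ have the same moments $m_1,\dots,m_{n-2}$. By Lemma 6.1, $v_\pm=v_{\alpha_\pm}$ for some $\alpha_\pm\in(-1,1)$. Lemma 6.2 gives $\alpha_-<\alpha_+$, and Lemma 6.3 gives $\alpha_\pm=\epsilon\gamma_{n-1}\pm d_\epsilon$. Hence $a_j=a_j'$ and $b_j=b_j'$, and (b) holds. ∎

Condition (b) can be tested directly from $(\boldsymbol\xi,T)$. It consists of strict inequalities, so the states that satisfy it form an open set.

### E. Set-Point Changes

We can now answer the question of the introduction. The value of $T^*$ below is classical [9].

**Theorem 8 (Square-root law).** Let $n\ge2$ and $h\ne0$. Then $T^*(\boldsymbol\xi_h)=\big(4^{n-1}(n-1)!\,|h|\big)^{1/n}$. For every $r\in(0,1)$,
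$$
R^*\big(\boldsymbol\xi_h,\;T^*(\boldsymbol\xi_h)/r\big)=1-\sqrt{1-r^n}.
$$
The unique maximum hands-off control is (9), with $\epsilon=\operatorname{sgn}h$, $d=\sqrt{1-r^n}$ and
$$
W_\pm=U_{n-1}\pm2d\,U_{n-2}+d^2U_{n-3}. \tag{11}
$$
It is also the unique $L^1$-optimal control.

*Proof.* By (4), $m_1=\dots=m_{n-1}=0$ and $m_n=4^{n-1}(n-1)!\,h/T^n$. We always have $|m_n|\le\frac12\int_0^\pi|\sin n\theta|\,d\theta=1$. Equality holds for $v=\pm\operatorname{sgn}U_{n-1}$, whose Schur function is $\pm z^{n-1}$ and whose lower moments therefore vanish. This gives $T^*$.

For $T=T^*/r$, we get $\gamma_1=\dots=\gamma_{n-1}=0$ and $\gamma_n=\epsilon r^n$. So $d_\epsilon=\Delta_\epsilon=d<1$. Also $\Phi_\alpha=z^{n-2}(z+\alpha)$, which gives (11) for $\alpha=\pm d$.

It remains to check the ordering in Theorem 7(b). The zeros of $W_\alpha(\cos\theta)$ are the points of $(0,\pi)$ at which the argument of $z^{n-1}(z+\alpha)/(1+\alpha z)$ equals $\pi,2\pi,\dots,(n-1)\pi$. This argument is the increasing function $(n-1)\theta+\chi_\alpha(\theta)$, where
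$$
\tan\frac{\chi_\alpha}2=\frac{1-\alpha}{1+\alpha}\tan\frac\theta2,\qquad 0<\chi_\alpha<\pi .
$$
If $-1<\alpha_-<\alpha_+<1$, then $0<\chi_{\alpha_-}-\chi_{\alpha_+}<\pi$ on $(0,\pi)$. Since $t$ increases with $\theta$, it follows that $a_j<b_j<a_{j+1}$. Theorem 7 and Lemma 2 complete the proof. ∎

A prescribed rate $\rho\in(0,1)$ is therefore achievable for this set-point change if and only if
$$
T\ge T^*(\boldsymbol\xi_h)\,\big(\rho(2-\rho)\big)^{-1/n}.
$$
The same proof allows an initial velocity.

**Corollary 9.** Let $\boldsymbol\xi=[\xi_1,\xi_2,0,\dots,0]^\top$ and $T>T^*(\boldsymbol\xi)$, so that
$$
m_{n-1}=\frac{4^{n-2}(n-2)!\,\xi_2}{T^{n-1}},\qquad m_n=\frac{4^{n-1}(n-1)!\,(\xi_1+T\xi_2/2)}{T^n}.
$$
If $|m_n|>2|m_{n-1}|(1-|m_{n-1}|)$, then
$$
R^*(\boldsymbol\xi,T)=1-\sqrt{1-m_{n-1}^2-|m_n|}.
$$

*Proof.* Here $\gamma_k=0$ for $k\le n-2$, $\gamma_{n-1}=m_{n-1}$, and $(1-\gamma_{n-1}^2)\gamma_n=m_n$. With $\epsilon=\operatorname{sgn}m_n$, we have $d_\epsilon^2=1-m_{n-1}^2-|m_n|$. The hypothesis is then equivalent to $|\gamma_{n-1}|+d_\epsilon<1$. The ordering of the zeros follows as in the proof of Theorem 8. ∎

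For $n=2$, this is the classical formula for the double integrator [7].

**Remark 10.** Theorem 8 also solves a problem on polynomials. Let $N=n-1$ and $\rho=1-d$, and let $v$ be the optimal normalized control for $h>0$. Its support has measure $2\rho$, and $\int vg\,ds=2^{1-N}\rho(2-\rho)$ for every monic $g$ of degree $N$. Hence
$$
\min_{g}\ \max_{S\subset[-1,1],\ |S|=2\rho}\ \frac1{2\rho}\int_S|g|\,ds=2^{-N}(2-\rho).
$$
The minimum is attained by the monic multiple of the polynomial in Lemma 2.2, written in the variable $s$. This is the least deviation from zero in the peak norm of [16]. It interpolates linearly between Chebyshev's value ($\rho\to0$) and that of Korkin and Zolotarev ($\rho\to1$).

### F. A Limit to Closed Forms

Formula (10) uses only rational operations and one square root, whatever the order. No formula of this kind covers all initial states.

**Proposition 11.** Let $n\ge8$ and fix $T>0$. There is a nonempty open set of states with $T>T^*(\boldsymbol\xi)$ on which $R^*(\boldsymbol\xi,T)$ is an algebraic function of $\boldsymbol\xi$ that cannot be expressed by radicals.

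*Proof.* Take $0<t_1<\dots<t_{n-1}<T/4$ and $T/2<t_n<T$, and put
$$
p(t)=1-2\prod_{j=1}^{n-1}\frac{t-t_j}{t_n-t_j}.
$$
Then $p>-1$ on $[0,t_n)$ and $p<-1$ on $(t_n,T]$, and $p-1$ changes sign at $t_1,\dots,t_{n-1}$. Let $u$ be determined by (5), and let $\boldsymbol\xi$ be the state that it drives to the origin. The control jumps down by one at the $\lfloor n/2\rfloor+1\ge5$ times $t_n,t_{n-1},t_{n-3},\dots$, and it jumps up by one at the other times $t_j$. Therefore
$$
k\int_0^Tt^{k-1}u\,dt=-T^k+\sum_{\text{down}}t_j^k-\sum_{\text{up}}t_j^k,\qquad k=1,\dots,n .
$$
Up to nonzero factors, the Jacobian of these expressions is a Vandermonde determinant. By (3), the states $\boldsymbol\xi$ thus fill an open set, and $t_n$ is algebraic over $\mathbb C(\boldsymbol\xi)$. The moments (4) of these states are interior to the set of attainable moments, which does not depend on $T$. So a slightly shorter horizon is feasible, and $T>T^*(\boldsymbol\xi)$. By Lemma 2.3,
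$$
TR^*(\boldsymbol\xi,T)=\|u\|_0=-\xi_n+2(T-t_n).
$$

Let $K$ be the field of rational functions of $t_1,\dots,t_n$ that are symmetric in the downward jump times. It contains $\mathbb C(\boldsymbol\xi)$. If $R^*$ were expressible by radicals in $\boldsymbol\xi$, then $t_n$ would be expressible by radicals over $K$. But the minimal polynomial of $t_n$ over $K$ is $\prod_{\text{down}}(t-t_j)$. Its Galois group is the symmetric group on at least five letters, which is not solvable. ∎

## V. Set-Point Changes for Other Plants

In this section, admissibility, $T^*$ and $R^*$ refer to the plant under discussion. The state is still $\boldsymbol x=[y,\dots,y^{(n-1)}]^\top$, with $n\ge2$.

### A. Small Set-Point Changes

Consider a plant in controller form,
$$
y^{(n)}=\phi(\boldsymbol x)+\psi(\boldsymbol x)u,\qquad \phi,\psi\in C^1,\quad \phi(\boldsymbol 0)=0,\quad\psi(\boldsymbol 0)\ne0. \tag{12}
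$$
Every controllable single-input linear plant takes this form in suitable coordinates. Its equilibria under constant inputs are then of the form $\boldsymbol\xi_h$. We use the familiar fact that such a plant resembles an integrator chain over short times; compare [17].

**Theorem 12.** For the plant (12) and every fixed $r\in(0,1)$,
$$
\lim_{h\to0}R^*\big(\boldsymbol\xi_h,\;T^*(\boldsymbol\xi_h)/r\big)=1-\sqrt{1-r^n}.
$$

*Proof.* After rescaling $y$, we may assume $\psi(\boldsymbol 0)=1$. Put $T_0=(4^{n-1}(n-1)!\,|h|)^{1/n}$. The vector field is bounded near the origin. So, for small $T$ and any $|u|\le1$, the solution with $\boldsymbol x(T)=\boldsymbol 0$ exists on $[0,T]$ and satisfies $\|\boldsymbol x(t)\|=O(T)$. Hence there is a constant $K$, independent of $u$ and $T$, such that
$$
|y^{(n)}-u|\le KT\quad\text{a.e. on }[0,T]. \tag{13}
$$

*Construction.* Fix $0<\rho<\rho'<1$, and let $T=T_0/\rho$. Let $u^\circ(\tau)$, $\tau=t/T\in[0,1]$, be the control of Theorem 8 for the ratio $\rho'$ and the sign of $h$. Let $S$ be its support. The control $(\rho/\rho')^nu^\circ$ drives the chain from $\boldsymbol\xi_h$ to the origin in time $T$. For $\boldsymbol c\in\mathbb R^n$, put
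$$
u_{\boldsymbol c}=(\rho/\rho')^nu^\circ+\mathbf 1_S\sum_{j=0}^{n-1}c_j\tau^j .
$$
There is $\delta>0$, independent of $h$, such that $|u_{\boldsymbol c}|\le1$ for $\|\boldsymbol c\|\le\delta$.

Solve (12) backwards from $\boldsymbol x(T)=\boldsymbol 0$ with this input, and let $e_{\boldsymbol c}=y^{(n)}-u_{\boldsymbol c}$. By (3), we have $\boldsymbol x(0)=\boldsymbol\xi_h$ if and only if
$$
\boldsymbol c=-\Gamma^{-1}\Big[\int_0^1\tau^ke_{\boldsymbol c}\,d\tau\Big]_{k=0}^{n-1},\qquad \Gamma_{kj}=\int_S\tau^{k+j}d\tau .
$$
The Gram matrix $\Gamma$ is invertible and independent of $h$. The right-hand side is continuous in $\boldsymbol c$, and it is $O(T)$ by (13). For small $h$, Brouwer's theorem gives a solution with $\|\boldsymbol c\|\le\delta$. We have thus found an admissible control on the horizon $T_0/\rho$ whose rate is at most $1-\sqrt{1-\rho'^{\,n}}$.

*Minimum time.* Letting $\rho\to1$ gives $\limsup_{h\to0}T^*/T_0\le1$. On the other hand, let $u$ be admissible on a small horizon $T$. By (13), $y^{(n)}/(1+KT)$ is admissible for the chain with initial state $\boldsymbol\xi_h/(1+KT)$. Hence $(T_0/T)^n\le1+KT$. It follows that $T^*/T_0\to1$.

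*Optimal rate.* Now let $T=T^*/r$. For small $h$ and any admissible $u$, we apply Lemma 2.1 and Theorem 8 to $y^{(n)}/(1+KT)$. Together with (13), this gives
$$
R_T(u)+KT\ \ge\ \frac{\|y^{(n)}\|_1}{T}\ \ge\ 1-\sqrt{1-\frac{(T_0/T)^n}{1+KT}} .
$$
So $\liminf_{h\to0}R^*\ge1-\sqrt{1-r^n}$.

For the reverse inequality, take $r<\rho<\rho'<1$. For small $h$, we have $T\ge T_0/\rho$, and the control constructed above can be extended by zero. Hence $\limsup_{h\to0}R^*\le1-\sqrt{1-\rho'^{\,n}}$. Let $\rho'\downarrow r$. ∎

### B. Equally Spaced Poles

For one further family of plants, the polynomials (11) solve set-point changes of any size.

**Proposition 13.** Consider the plant $\prod_{j=0}^{n-1}(\frac d{dt}+j\sigma)\,y=u$ with $\sigma>0$. Let $h\ne0$ and $T>T^*(\boldsymbol\xi_h)$, and put
$$
\zeta=\coth\frac{\sigma T}2,\qquad q=\tanh\frac{(n-1)!\,\sigma^n|h|}2,\qquad d=\sqrt{\frac{1-qC_n(\zeta)}{1-qC_{n-2}(\zeta)}} .
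$$
Then $0<d<1$. The unique maximum hands-off control is given by (9) and (11), with $\epsilon=\operatorname{sgn}h$ and with the time variable $s=\zeta-(\zeta-1)e^{\sigma t}$. Its rate is
$$
R^*(\boldsymbol\xi_h,T)=1-\frac1{\sigma T}\log\frac{W_+(\zeta)}{W_-(\zeta)} .
$$

*Proof.* By symmetry, let $h>0$. In modal coordinates, the terminal condition reads
$$
\int_0^Te^{j\sigma t}u\,dt=0\quad(1\le j\le n-1),\qquad\int_0^Tu\,dt=-(n-1)!\,\sigma^{n-1}h .
$$
The new variable $s$ runs from $1$ to $-1$, and $dt=-ds/(\sigma(\zeta-s))$. Put $v(s)=-u(t)$ and $z_0=\tanh(\sigma T/4)$, so that $\zeta=(z_0+z_0^{-1})/2$. By (6), the conditions become
$$
m_1=\dots=m_{n-1}=0,\qquad\tanh 2L_v(z_0)=q .
$$
For a padded control, Schwarz's lemma and Lemma 3 give $|\tanh L_v(z_0)|<z_0^n$. Hence $q<2z_0^n/(1+z_0^{2n})=1/C_n(\zeta)$. Since $C_{n-2}(\zeta)<C_n(\zeta)$, we get $0<d<1$.

Let $v=\frac12(\operatorname{sgn}W_++\operatorname{sgn}W_-)$. By Theorem 8, its first $n-1$ moments vanish. Moreover, $2L_v=\operatorname{artanh}B_++\operatorname{artanh}B_-$, where $B_\pm=z^{n-1}(z\pm d)/(1\pm dz)$. Therefore
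$$
\tanh2L_v(z_0)=\frac{B_++B_-}{1+B_+B_-}\bigg|_{z_0}=\frac{1-d^2}{C_n(\zeta)-d^2C_{n-2}(\zeta)}=q,
$$
and the control is admissible.

By Theorem 8 and Lemma 2.2, it satisfies (5) for a nonconstant polynomial in $s$ of degree at most $n-1$. As a function of $t$, this polynomial is a combination of $1,e^{\sigma t},\dots,e^{(n-1)\sigma t}$. Its integral against $u$ is thus the same for all admissible controls, and the proof of Lemma 2.3 gives optimality and uniqueness.

Finally, let $s_j^\pm$ be the zeros of $W_\pm$ in decreasing order. The $j$th idle interval has length $\sigma^{-1}\log[(\zeta-s_j^+)/(\zeta-s_j^-)]$. Since $W_+$ and $W_-$ have the same leading coefficient, summing over $j$ gives the rate. ∎

## VI. Examples

We first consider set-point changes of the integrator chain. The table compares the bound $r$ of [1] with the exact rate (1).

| Bound $r$ | $n=2$ | $n=3$ | $n=4$ | $n=6$ |
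|---|---|---|---|---|
| 0.9 | 0.564 | 0.479 | 0.414 | 0.315 |
| 0.6 | 0.200 | 0.115 | 0.067 | 0.024 |

For $n=4$, the polynomials (11) factor as
$$
W_\pm(s)=2(2s\pm d)(2s^2\pm ds-1).
$$
With $h>0$ and $r=0.6$, we have $d\approx0.9330$. The control takes the values $-1,+1,-1,+1$ when $t/T$ lies in
$$
[0,\,0.0111],\quad[0.2443,\,0.2668],\quad[0.7332,\,0.7557],\quad[0.9889,\,1],
$$
respectively, and it is zero elsewhere.

Next, we consider a state that is not at rest. Let $n=3$, $T=10$ and $\boldsymbol\xi=[172/3,\,-10,\,2]^\top$. Equation (4) gives $(m_1,m_2,m_3)=(1/5,\,0,\,313/375)$, and the Schur algorithm gives $(\gamma_1,\gamma_2,\gamma_3)=(1/5,\,0,\,13/15)$. For $\epsilon=1$, we obtain $d_1=1/3$ and
$$
W_\pm(s)=4s^2\pm\tfrac85s-\tfrac{12}{25}.
$$
Hence $(a_1,b_1,a_2,b_2)=(2,4,6,8)$, and condition (b) of Theorem 7 holds. The maximum hands-off control equals $-1$ on $[0,2]\cup[8,10]$, equals $+1$ on $[4,6]$, and is zero elsewhere. Its rate is
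$$
1-\sqrt{\tfrac65\cdot\tfrac2{15}}=\tfrac35,
$$
as given by (10).

## VII. Conclusion

In this paper, we have determined the sparsity rate that the horizon $T^*/r$ delivers for a set-point change. It is $1-\sqrt{1-r^n}$ for a chain of $n\ge2$ integrators, and it tends to this value for small set-point changes of any plant of the form (12). For general states of the chain, three Schur parameters bound the rate from below, and they determine it whenever the optimal control changes sign $n-1$ times.

Two questions remain open. One is to describe the optimal rate at the other states, where it need not be expressible by radicals. The other is to find the long-run rate of the self-triggered scheme of [1] under persistent disturbances.
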